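# Bandits with a goal; all arms unknown: the cost of learning and when to pay it

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Each of $K$ arms raises or lowers a gambler's fortune by one. The win probabilities are unknown, possibly dependent, and have a continuous prior density. The gambler wants to gain $b$ before losing $a$. We show that his best chance falls short of that of a gambler who knows the best arm by

$$(c+o(1))\,\{A(a,b)(\log a)^2+b^{-2}\log b\,\log\log b\}$$

as $a$ and $b$ grow in any manner; one of them may be infinite. Here $A$ is an explicit trigonometric function and $c$ is an explicit functional of the prior. One strategy, which makes no use of the prior, attains this value.

When $a$ and $b$ are finite and comparable, experimenting as a last resort is necessary. Given that the best arm is nearly fair, every optimal strategy incurs almost all of its loss from inferior arms close to ruin. We also solve asymptotically the problem with one known and one unknown arm.

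*Key words and phrases:* Bandits with a goal, gambler's ruin, survival bandits, Bayes regret, tests of power one, timing of experimentation.

## 1. Introduction

A gambler starts with integral fortune $k$ and plays until it equals $g$ or $G$, where $g<k<G$. One of the two goals may be infinite. Put

$$a=k-g,\qquad b=G-k,\qquad N=a+b .$$

At each stage he pulls one of $K\ge2$ arms. Given $p=(p_1,\dots,p_K)$, outcomes are independent, and arm $i$ pays $+1$ with probability $p_i$ and $-1$ otherwise. A strategy assigns an arm to each finite history. The fortune after $n$ bets is $k_n$, held constant once play ends. He *succeeds* if $k_n\to G$ and is *ruined* if $k_n$ reaches $g$.

The vector $p$ has a continuous prior density $f$ on $(0,1)^K$ satisfying

$$f(p)\le C\prod_i\{p_i(1-p_i)\}^{-\beta}\quad\text{for some }\beta<1.\tag{1.1}$$

This covers every bounded continuous density and every product of beta densities.

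Let $U$ be the supremum over strategies of the probability of success. Repeated use of an arm with win probability $q$ succeeds from fortune $x$ with probability

$$u(x,q)=\frac{1-\{(1-q)/q\}^{x-g}}{1-\{(1-q)/q\}^{G-g}},$$

read as a limit if $q=1/2$ or a goal is infinite. A gambler who knew $p$ would use the best arm, so $U\le E\,u(k,p^*)$, where $p^*=\max p_i$.

**DEFINITION 1.1.** The *regret* of a strategy $\tau$ is $\operatorname{Reg}(\tau)=E\,u(k,p^*)-P_\tau(\text{success})$. Its infimum is $\operatorname{Reg}^*=E\,u(k,p^*)-U$. Strategies indexed by $(a,b)$ are *asymptotically optimal* if $\operatorname{Reg}(\tau)/\operatorname{Reg}^*\to1$ as $a\wedge b\to\infty$.

For $i\ne j$, let $f_{ij}$ be the integral of $f$ over $\{p_l<1/2\text{ for all }l\neq i,j\}$ with $p_i=p_j=1/2$ held fixed. When $K=2$ it is $f(\frac12,\frac12)$. Define

$$c=\frac14\sum_{i<j}f_{ij},\qquad A=A(a,b)=\frac1{N^2}\left\{\pi\cot\frac{\pi a}{N}+\frac{\pi^2\,b/N}{\sin^2(\pi a/N)}\right\},\qquad A(a,\infty)=\frac1{a^2},$$

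$$\Phi_1=A\,(\log a)^2,\qquad \Phi_2=\frac{\log b\,\log\log b}{b^2},\qquad \Phi=\Phi_1+\Phi_2 ,$$

with $\Phi_1=0$ if $a=\infty$ and $\Phi_2=0$ if $b=\infty$. Our main result, Theorem 3.1, is that

$$\operatorname{Reg}^*=(c+o(1))\,\Phi.\tag{1.2}$$

**EXAMPLE 1.1.** Take two arms with independent uniform priors, so that $c=1/4$.

| Goals | $\operatorname{Reg}^*$ is asymptotic to |
|---|---|
| $g=0,\ G=\infty$ | $(\log k)^2/(4k^2)$ |
| $g=0,\ G=2k$ | $\pi^2(\log k)^2/(32k^2)$ |
| $g=-\infty,\ G=k+b$ | $\log b\,\log\log b/(4b^2)$ |

In the first case,

$$U=\frac34-\frac1{4k}-(1+o(1))\frac{(\log k)^2}{4k^2}.$$

By comparison, a gambler who gives each arm half of his fortune has regret asymptotic to $1/(4k)$. ∎

The problem is due to Berry and Fristedt (1980a). They read the fortune as a patient's condition and the arms as treatments, and they studied when an uncertain treatment should be tried. With one arm known, they found the optimal strategies for three special classes of priors and left the general problem open. For some of their priors the uncertain arm is saved until ruin is one step away. For others it is used only at higher fortunes. Berry and Fristedt (1980b) treat two known probabilities whose assignment to the arms is unknown. Our Theorems 3.2 and 6.1 show that, for priors with densities and two distant finite goals, it is the last-resort behavior that prevails.

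The case $G=\infty$ has reappeared as the survival bandit problem (Perotto et al. 2019). The closest result there is that of Riou, Honda, and Sugiyama (2024), who show that dividing the fortune equally among the arms gives a Pareto-optimal probability of ruin. In Example 1.1 that rule has regret of order $1/k$, whereas $(\log k)^2/k^2$ is attainable.

For the classical bandit with horizon $n$, Lai (1987) proved that the Bayes regret is asymptotic to an explicit multiple of $(\log n)^2$. Formula (1.2) is the corresponding law for a goal. The new difficulty is that the cost of an experiment depends on the fortune at which it is made. The gambler must therefore choose when to experiment as well as how much. This choice determines $A$, and when $g=-\infty$ it changes the order of the regret.

Several of our tools are borrowed. The change of measure in Proposition 5.1 follows Lai and Robbins (1985) and Lai (1987), and our final test has a boundary of Lai's type. Our screening test is a test of power one (see Robbins 1970). Moving from arm to arm by one-sided tests goes back to Robbins (1952) and Lai and Robbins (1984). The averaging over scales in Proposition 5.2 is an idea of Farrell (1964). An iterated logarithm also occurs in the upper bounds of Bubeck, Perchet, and Rigollet (2013) for classical bandits with known best mean.

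Section 2 contains notation and three lemmas. Section 3 defines the strategy and states the main theorems, which are proved in Sections 4 and 5. Section 6 returns to the case of one known arm. All the results are asymptotic; we do not find exactly optimal strategies for fixed goals.

## 2. Preliminaries

Limits are taken as $a\wedge b\to\infty$ with $K$ and $f$ fixed, and inequalities are asserted for $a\wedge b$ large. Constants $C$ depend only on $K$ and $f$. We read $b/N$ as $1$ if $b=\infty$.

Put

$$\theta_i=\tfrac12\log\frac{p_i}{1-p_i},\qquad \mu_i=2p_i-1=\tanh\theta_i,$$

and let $\theta^*$ and $\mu^*$ be their maxima. By (1.1), the density $w$ of $\theta$ is continuous and

$$w(\theta)\le\prod_i\varphi(\theta_i),\qquad \varphi(t)=Ce^{-2(1-\beta)|t|}.\tag{2.1}$$

Let $w_{ji}(y,z)$ be the integral of $w$ over $\{\theta_l<y\text{ for all }l\ne i,j\}$ with $\theta_j=y$ and $\theta_i=z$. It is continuous, it is at most $C\varphi(y)\varphi(z)$, and $w_{ji}(0,0)=w_{ij}(0,0)=f_{ij}/4$.

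Write $u_t(x)$ for $u(x,q)$ when $q$ has parameter $t$, and regard $x$ as real. Then

$$u_t'(x)=\frac{2|t|}{1-e^{-2|t|N}}\times\begin{cases}e^{-2t(x-g)},&t>0,\\ e^{-2|t|(G-x)},&t<0.\end{cases}\tag{2.2}$$

The first factor lies between $2|t|$ and $2|t|+1/N$. The second is an upper bound for $1-u_t(x)$ if $t>0$, and for $u_t(x)$ if $t<0$.

Given $\theta$, we abbreviate $u_{\theta^*}$ to $u$ and put

$$r(\theta)=u(k)-P_\theta(\text{success}),\qquad\text{so that}\qquad \operatorname{Reg}(\tau)=\int r\,w\,d\theta .$$

Each visit to a given fortune carries a chance, bounded below, of going straight to a finite goal. Hence $k_n$ tends to $g$ or to $G$ almost surely.

**DEFINITION 2.1.** The *shortfall* $\delta_n$ of the $n$th bet is $\mu^*-\mu_i$ if that bet is on arm $i$. It is $0$ if play has ended.

**LEMMA 2.1.** *For every strategy,*

$$r(\theta)\ge E_\theta\sum_n\delta_n\,u'(k_{n-1}).$$

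*If $g$ is finite, the right side equals $r^-+r^+$, where $u'(\infty)=0$ and*

$$r^-=u'(g)\,E_\theta\sum_n\delta_n\{1-u(k_{n-1})\},\qquad r^+=u'(G)\,E_\theta\sum_n\delta_n\,u(k_{n-1}).$$

**PROOF.** A bet at fortune $x$ lowers the expectation of $u$ by $\frac12\delta_n\{u(x+1)-u(x-1)\}$. This is at least $\delta_nu'(x)$ because $u'$ is convex. The limit of the bounded supermartingale $u(k_n)$ is almost surely at least the indicator of success. (If $G=\infty$ and $\theta^*\le0$, success has probability zero.) Summing gives the inequality. Since $u'$ is an affine function of $u$, we have $u'=u'(g)(1-u)+u'(G)u$, which gives the decomposition. ∎

The part $r^+$ can be made negligible by waiting until the fortune is low. The size of $r^-$ is governed by

$$v(t)=u_t'(g)\{1-u_t(k)\}.$$

**LEMMA 2.2.** *Let $a$ be finite. Then, for $V>0$,*

$$\int v=\frac A2,\qquad \frac{b}{Na^2}\le A\le\frac{Cb}{Na^2},\qquad \int_{|t|>V/a}v\le CAe^{-V},\qquad \Phi\ge\frac{(\log a)^{5/3}}{2a^2}.$$

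**PROOF.** For $b=\infty$ the integral is immediate. Otherwise put $s=2tN$ and $y=b/N$. Then

$$v(t)=\frac{s\,(e^{sy}-1)}{N}\,\frac{e^{-|s|}}{(1-e^{-|s|})^2}.\tag{2.3}$$

Expand the last factor as $\sum_{n\ge1}ne^{-n|s|}$ and use the partial fraction expansions of $\cot$ and $\sin^{-2}$. This gives

$$2N^2\int v=\sum_{n\ge1}\left\{\frac n{(n-y)^2}-\frac n{(n+y)^2}\right\}=\frac{\pi^2y}{\sin^2\pi y}-\pi\cot\pi y=N^2A .$$

The first term of the series is at least $y/(1-y)^2$, which proves the lower bound on $A$.

By (2.2), $v(t)\le(2|t|+1/a)e^{-2|t|a}$. By (2.3), $v(t)\le(y/N)(1+2|t|N)^2e^{-2|t|a}$. Use the first bound if $b\ge a$ and the second if $b<a$. In both cases $v(t)\le C(b/N)a^{-1}e^{-|t|a}$, which proves the two upper bounds.

The last assertion holds for $\Phi_1$ if $b\ge a(\log a)^{-1/3}$. Otherwise it holds for $\Phi_2$, which decreases in $b$. ∎

We may suppose that each arm has an infinite sequence of outcomes, revealed in order.

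**LEMMA 2.3.** *Let $\theta$ and $\theta'$ differ only in coordinate $i$. Let the event $D$ be determined by the first $m$ outcomes of arm $i$ and the outcomes of the other arms. If $m(\theta_i-\theta_i')^2/2\le I$, then for $\eta>0$,*

$$|P_\theta(D)-P_{\theta'}(D)|\le\sqrt I,\qquad P_\theta(D)\le e^{-\eta^2I/4}+e^{(1+\eta)I}P_{\theta'}(D).$$

**PROOF.** Under $P_\theta$, the log likelihood ratio of the $m$ outcomes has mean at most $I$, because $(\log\cosh)''\le1$. Pinsker's inequality gives the first assertion. Each summand has range $2|\theta_i-\theta_i'|$. By Hoeffding's inequality, the sum exceeds $(1+\eta)I$ with probability at most $e^{-\eta^2I/4}$, and the second assertion follows. ∎

## 3. Asymptotically Optimal Strategies; General Theory

The strategy is assembled from two tests of whether an arm is unfavorable.

**DEFINITION 3.1.** To *test* an arm with boundary $h$, pull it repeatedly, ignoring its earlier outcomes. Let $T_s$ be the number of pulls at which the net loss in this test first equals $s$. Let $Y$ be the least $s\ge1$ with $T_s<\infty$ and $2h(s)T_s\le s^2$. The test stops and *rejects* at $T_Y$. If there is no such $s$, then $Y=\infty$ and the test never stops.

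With $n_0=a\wedge b$, the *screening test* has boundary

$$h_1(s)=\log\log(n_0s)+3\log\log\log(n_0s).$$

For finite $a$, put $L=\lfloor a(\log a)^{-1/4}\rfloor$. The *final test* has boundary

$$h_2(s)=\log(a/s)+2\log\log a\quad(s<L),\qquad h_2(s)=0\quad(s\ge L).$$

Thus a final test never loses more than $L$.

**DEFINITION 3.2.** The *reserve strategy* $\tau^*$ proceeds as follows for as long as play lasts.

1. Apply screening tests to arms $1,2,\dots,K,1,2,\dots$, starting each when the previous one rejects. If $g=-\infty$, this is the whole strategy.
2. If the fortune falls to $x_0=g+KL$, stop screening. Call the arm with the largest total net loss the *incumbent*, breaking ties by index. Apply the final test to each of the other arms in turn.
3. If all these tests reject, pull the incumbent from then on.

**THEOREM 3.1.** *Under (1.1), as $a\wedge b\to\infty$,*

$$\operatorname{Reg}^*=(c+o(1))\,\Phi\qquad\text{and}\qquad \operatorname{Reg}(\tau^*)=(c+o(1))\,\Phi .$$

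*In particular, $\tau^*$ is asymptotically optimal for every such prior with $c>0$.*

**THEOREM 3.2.** *Suppose that $c>0$, both goals are finite, and $a/N$ has a limit in $(0,1)$. Fix $V>0$ and $\varepsilon>0$, and let $\mathcal C$ be the event $|\theta^*|\le V/a$. Under any asymptotically optimal strategies, and in particular under optimal ones,*

$$E\Big[\sum_n\delta_n\ \Big|\ \mathcal C\Big]\asymp(\log N)^2,\qquad\text{but}\qquad E\Big[\sum_n\delta_n\,1\{k_{n-1}\ge g+\varepsilon N\}\ \Big|\ \mathcal C\Big]=o\big((\log N)^2\big).$$

**REMARKS.** The event $\mathcal C$ describes the situation in which even an informed gambler is unsure of the outcome. In that situation, only a vanishing fraction of the expected shortfall may be incurred outside the bottom $\varepsilon$-fraction of the range of fortunes.

The last step of $\tau^*$ returns to the arm that has lost the most. The reason is that a clearly unfavorable arm is rejected before it loses much. An arm that has lost a great deal has probably done so slowly, and so is nearly fair.

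The term $\Phi_1$ is the cost of the final tests, and $\Phi_2$ is the cost of screening. When $g=-\infty$ the final tests are never made. This is akin to the indefinite postponement in Theorem 3.2 of Berry and Fristedt (1980a).

## 4. The Regret of the Reserve Strategy

Let $Z\ge0$ be the largest net loss during an uninterrupted test. If the test rejects, then $Z=Y$. For an arm with parameter $t$, denote $E_tZ$ by $d(t)$ for the screening test and by $\ell(t)$ for the final test. Let $\chi(t)$ be the probability that the final test rejects. Let $\alpha$ be the probability that the screening test rejects a fair arm.

**LEMMA 4.1.** *The following hold, with $a$ finite wherever it appears.*

(i) *$\alpha\to0$. For the screening test, $P_t(Y<\infty)\le\alpha$ if $t>0$, and $E_te^{2tY}\le\alpha$ if $t<0$.*

(ii) *$\int_0^\infty\chi\le C/L$.*

(iii) *Uniformly in $t<0$, with $\mu=\tanh|t|$, we have $d(t)\le(2+o(1))h_1(1/\mu)/\mu$. Also $\int(d\wedge a)\varphi\le C\log a\log\log a$.*

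(iv) *For fixed $\xi>0$, $\int_{-\xi}^{\xi}\ell\le(1+o(1))(\log a)^2$ and $\sup_{|t|>\xi}\ell(t)=O(\log a)$.*

**PROOF.** We first show that, for $\sigma\ge1$ and $H\ge1$,

$$P_0\big(2HT_s\le s^2\text{ for some }s\in[\sigma,2\sigma)\big)\le9He^{-H}.\tag{4.1}$$

Cover $[\sigma,2\sigma)$ by at most $3H$ intervals $[y,ye^{1/(2H)})$. If the event occurs with $s$ in such an interval, the loss reaches $y$ within $y^2e^{1/H}/(2H)$ pulls. By the maximal form of Hoeffding's inequality, this has probability at most $\exp(-He^{-1/H})\le e^{1-H}$. This proves (4.1).

Take $\sigma=2^m$ and $H=h_1(\sigma)$, and sum over $m\ge0$. The result is $\alpha\le C/\log\log n_0$. For $t>0$ and finite $s$, likelihood ratios give

$$P_t(Y=s)\le e^{-ts}P_0(Y=s),\qquad P_t(Y=s)=e^{-2ts}P_{-t}(Y=s).$$

These prove (i), and they also give $\int_0^\infty\chi\le E_0(1/Y)$ for the final test.

For $\sigma=2^m<L$, use (4.1) with $H=\log(a/2\sigma)+2\log\log a$. The values $Y<L$ in $[\sigma,2\sigma)$ contribute at most $C/(a\log a)$ to $E_0(1/Y)$. There are $O(\log a)$ such ranges, and $Y=L$ contributes at most $1/L$. This proves (ii).

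Now let $t<0$ and $\mu=\tanh|t|$. Suppose that $H\ge1$ and that $h(s)\le H+\log(\mu s)$ for all $s\ge1/\mu$. We claim that for each $\eta\in(0,1)$,

$$E_tY\le\{(2+3\eta)H+C_\eta\}/\mu.\tag{4.2}$$

The variable $T_s$ has mean $s/\mu$ and variance at most $s/\mu^3$. Put $y=\mu s$ and $y_0=(2+3\eta)H+C_\eta$. If $C_\eta$ is large enough, $y\ge y_0$ implies $y\ge2(1+\eta)(H+\log y)$. For such $y$, Chebyshev's inequality gives

$$P_t(Y>s)\le P_t\Big(T_s>\frac{s^2}{2(H+\log y)}\Big)\le C_\eta'\,\frac{(H+\log y)^2}{y^3}.$$

The sum of these bounds over $s\ge y_0/\mu$ is at most $C''_\eta/\mu$. This proves (4.2).

For the screening test we may take $H=h_1(1/\mu)$. For the final test with $\mu>1/L$ we may take $H=\log(a\mu)+2\log\log a$. Both choices tend to infinity uniformly, so (4.2) gives $E_tY\le(2+o(1))H/\mu$.

For $t>0$, either test has $E_tZ\le\sum_{s\ge1}e^{-2ts}\le1/(2t)$. The remaining assertions follow by integration, using $\ell\le L$, $\mu\le|t|$, $1/\mu\le1+1/|t|$, and

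$$\int_{1/a}^{\xi}\frac{2\log(at)}t\,dt\sim(\log a)^2 .\qquad ∎$$

**PROPOSITION 4.1.** $\operatorname{Reg}(\tau^*)\le(c+o(1))\Phi$.

**PROOF.** We may assume that the $\theta_i$ are distinct and nonzero. Let $j$ be the best arm and $t=\theta_j$.

If $G=\infty$ and $t<0$, then $r=0$. If $g=-\infty$ and $t>0$, then again $r=0$. Indeed, tests of unfavorable arms reject almost surely, whereas some test of a favorable arm eventually fails to reject and carries the fortune to $G$. We exclude these two cases below.

Let $F$ be the event that the fortune falls to $x_0$, and let $F'\subset F$ be the event that the incumbent is not $j$. Both are empty if $g=-\infty$. Write

$$r=r_1+r_2+r_3,$$

where $r_1$ is the expected decrease of $u(k_n)$ during screening, and $r_2$ and $r_3$ are the expected later decreases on $F'$ and on $F\setminus F'$.

For finite $a$, put $W(\theta)=\sum_{i\ne j}d(\theta_i)\wedge a$. By (2.1) and Lemma 4.1(iii), for any function $\psi\ge0$,

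$$\int\psi(\theta^*)\,W\,w\,d\theta\le C\log a\,\log\log a\int\psi .\tag{4.3}$$

By Lemma 2.2 the right side is $o(\Phi)$ if $\int\psi\le C/L^2$. The same is true if $\int\psi\le C/(ab)$. For $b\ge a(\log a)^{-1/2}$ this follows from the previous case, and for smaller $b$ the right side is at most $C\sqrt{b/a}\,\Phi_2$.

*(i) Screening when $t>0$.* Tests of arm $j$ leave the expectation of $u$ unchanged. A test of another arm, begun at fortune $x$, ends at a fortune no lower than $(x-Z)\vee x_0$, even if it is interrupted. Since $u(y+z)-u(y)=e^{-2t(y-g)}u(g+z)$, the decrease of $u$ is at most

$$e^{-2tKL}\min\{1,u'(g)Z\}\le e^{-2tKL}(2t+1/a)(Z\wedge a).$$

Each arm is screened at most $1/(1-\alpha)\le2$ times on average. Hence $r_1\le2(2t+1/a)e^{-2tKL}W$, which contributes $o(\Phi)$ by (4.3).

*(ii) Screening when $t<0$.* Now $u$ is convex, so a test begun at $x$ lowers $u$ by at most

$$u'(x)Z=u'(k)e^{2|t|(x-k)}Z.$$

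Every earlier test has ended in a loss. If $m$ of them were on arm $j$, Lemma 4.1(i) bounds the expectation of $e^{2|t|(x-k)}$, on the event that the present test is begun, by $\alpha^m$. Therefore, for $i\ne j$,

$$E_\theta\sum_{\text{screenings of }i}e^{2|t|(x-k)}\le1\{i<j\}+2\alpha,\tag{4.4}$$

and so

$$r_1\le(2|t|+1/N)\,e^{-2|t|b}\sum_{i\ne j}(1\{i<j\}+2\alpha)\,d(\theta_i).$$

The set $-b^{-2}<t<0$ has prior probability $O(b^{-2})=o(\Phi)$. Off this set, Lemma 4.1(iii) gives

$$d(\theta_i)\le(2+o(1))(1+1/|\theta_i|)\log\log b .$$

Rescaling $y$ by $b$ and using dominated convergence,

$$\int_0^\infty\Big(2y+\frac1N\Big)e^{-2yb}\int_y^\infty\Big(1+\frac1z\Big)w_{ji}(-y,-z)\,dz\,dy=\{w_{ji}(0,0)+o(1)\}\Big(1+\frac bN\Big)\frac{\log b}{2b^2}.$$

Thus this case contributes at most $(c+o(1))(1+b/N)\Phi_2$. Whenever $b/a$ is bounded away from zero, $\Phi_2=o(\Phi_1)$ by Lemma 2.2. It follows that $(b/N)\Phi_2=o(\Phi)$. Together with (i),

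$$\int r_1w\le c\,\Phi_2+o(\Phi).\tag{4.5}$$

This completes the proof when $g=-\infty$. From now on $g$ is finite.

*(iii) The wrong incumbent.* The incumbent has lost at least $(a-KL)/K\ge a/(2K)$. On $F'$, therefore, the sum of $Z\wedge a$ over the screenings of inferior arms is at least $a/(2K)$.

If $t>0$, Markov's inequality gives $P_\theta(F')\le4KW/a$. The reserve $KL$ is enough to complete all the final tests, so ruin on $F'$ requires the final test of arm $j$ to reject. Hence $r_2\le4K\chi(t)W/a$.

If $t<0$, then by (4.4) each inferior arm is screened at most $2e^{2|t|(k-x_0)}$ times on average. Hence

$$r_2\le u(x_0)P_\theta(F')\le4Ke^{-2|t|b}\,W/a .$$

Lemma 4.1(ii) and (4.3) now give $\int r_2w=o(\Phi)$.

*(iv) The right incumbent.* On $F\setminus F'$, either the gambler succeeds during the final tests, or he returns to arm $j$ after paying their losses. Let $M$ be the maximum of $u'$ on $[g,x_0]$. Then

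$$r_3\le M\,P_\theta(F\setminus F')\sum_{i\ne j}\ell(\theta_i).$$

For $t>0$, the probability that arm $j$ ever shows a net loss of $a/(2K)$ is at most $e^{-ta/K}$. For $t<0$, we have $M=u'(x_0)$ and $G-x_0\ge a/2$. In either case (2.2) gives

$$M\,P_\theta(F\setminus F')\le(2|t|+1/a)e^{-|t|a/K}.$$

Put $V_a=(\log a)^{1/8}$. By Lemma 4.1(iv), the region $|t|>V_a/a$ contributes $O\big(a^{-2}V_ae^{-V_a/K}(\log a)^2\big)=o(\Phi)$.

For $|t|\le V_a/a$, the fact that $V_aL/a\to0$ gives, uniformly,

$$M=(1+o(1))u'(g),\qquad u(x_0)\le MKL=o(1).$$

By the definition of $r_1$,

$$P_\theta(F)\{1-u(x_0)\}=1-u(k)+r_1.$$

Since $\ell\le L$, it follows that

$$r_3\le(1+o(1))\,v(t)\sum_{i\ne j}\ell(\theta_i)+o(1)\,r_1 .$$

By Lemmas 2.2 and 4.1(iv), each ordered pair $(j,i)$ contributes at most $\{w_{ji}(0,0)+o(1)\}(A/2)(\log a)^2$ to the integral of the first term. Hence $\int r_3w\le c\,\Phi_1+o(\Phi)$. Adding (4.5) and the result of (iii) completes the proof. ∎

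## 5. Lower Bounds for Arbitrary Strategies

Both propositions below use the following notation. Fix $\eta\in(0,1/4)$. For a pair of arms $\{i,j\}$, let $\zeta$ be the vector of the remaining parameters, and let $w_0(\zeta)$ be the value of $w$ at $\theta_i=\theta_j=0$. Choose a compact set $\Gamma\subset(-\infty,0)^{K-2}$ on which $w_0>0$ and for which

$$\int_\Gamma w_0\ge w_{ij}(0,0)-\eta .$$

When $K=2$, $\Gamma$ is a point of unit mass or is empty. As $(\theta_i,\theta_j)\to(0,0)$, we have $w(\theta)/w_0(\zeta)\to1$ uniformly on $\Gamma$.

The first proposition rests on the fact that a good strategy is rarely ruined before it has examined every arm thoroughly.

**PROPOSITION 5.1.** *Suppose that $a$ is finite, $b\ge a/\log a$, and $\operatorname{Reg}(\tau)\le a^{-2}(\log a)^4$. For fixed $V>0$,*

$$\int_{|\theta^*|\le V/a}r^-w\,d\theta\ge2c\,(\log a)^2\int_{-V/a}^{V/a}v(t)\,dt-o(\Phi_1).$$

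**PROOF.** For each ordered pair $(j,i)$, consider the set

$$\Omega=\{\,|\theta_j|\le V/a,\quad \theta_i=-\Delta\text{ with }a^{-1+\eta}\le\Delta\le a^{-\eta},\quad \zeta\in\Gamma\,\}.$$

On it, $j$ is the best arm and $i$ is the second best, so different pairs give disjoint sets. For $\theta\in\Omega$, obtain $\theta'$ by replacing $\theta_i$ with $\eta\Delta$. Put

$$I=(1-\eta)\log(a\Delta),\qquad m=\Big\lfloor\frac{2I}{(1+\eta)^2\Delta^2}\Big\rfloor .$$

Let $D$ be the event of ruin with at most $m$ pulls of arm $i$. Since $P_{\theta'}(\text{ruin})\le r(\theta')+e^{-2\eta a\Delta}$, Lemma 2.3 gives

$$P_\theta(D)\le(a\Delta)^{-\eta^2(1-\eta)/4}+(a\Delta)^{1-\eta^2}\{r(\theta')+e^{-2\eta a\Delta}\}.\tag{5.1}$$

On $\Omega$ we have $a\Delta\ge a^\eta$, $(a\Delta)^{1-\eta^2}/\Delta\le a^{1-\eta^3}$, and $w(\theta)\le2w(\theta')$. The map $\theta\mapsto\theta'$ has absolute Jacobian $\eta$, so

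$$\int_\Omega r(\theta')w(\theta)\,d\theta\le\frac2\eta\operatorname{Reg}(\tau).$$

Consequently there is a $\kappa>0$, depending on $\eta$, such that

$$\int_\Omega P_\theta(D)\,\frac{w(\theta)}\Delta\,d\theta=O(a^{-1-\kappa}).\tag{5.2}$$

For $l\le m$, let $\sigma_l$ be the number of bets preceding the $l$th pull of arm $i$, with $\sigma_l=\infty$ if there is no such pull. This is a stopping time. The bounded submartingale $1-u(k_n)$ converges to the indicator of ruin, so

$$1-u(k)\le E_\theta[1-u(k_{\sigma_l});\ \sigma_l<\infty]+P_\theta(D).$$

Summing over $l$ gives

$$r^-(\theta)\ge(\mu_j-\mu_i)\,m\,\{v(\theta_j)-u'(g)P_\theta(D)\}.\tag{5.3}$$

Uniformly on $\Omega$, we have $u'(g)\le(2V+1)/a$ and

$$(\mu_j-\mu_i)\,m\sim\frac{1-\eta}{(1+\eta)^2}\,\frac{2\log(a\Delta)}\Delta .$$

By (5.2), the subtracted term in (5.3) has integral $O(a^{-2-\kappa}\log a)=o(\Phi_1)$. For the other term, the integral of $2\log(a\Delta)/\Delta$ over the range of $\Delta$ is $(1-2\eta)(\log a)^2$. Sum over ordered pairs, use $\sum_{j\ne i}w_{ji}(0,0)=2c$, and let $\eta\downarrow0$. ∎

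The second proposition shows that the cost of screening cannot be postponed. A strategy that is willing to stay with a fair arm must be slow to leave a slightly unfavorable one.

**PROPOSITION 5.2.** *Suppose that $b\le a$ and $\operatorname{Reg}(\tau)\le b^{-2}(\log b)^3$. For fixed $\eta\in(0,1/4)$,*

$$\int_{\theta^*\le-\eta/b}r\,w\,d\theta\ge(c-C\eta-o(1))\,\Phi_2 .$$

**PROOF.** Extend $\tau$ arbitrarily so that it goes on choosing arms after a goal is reached. Fix $\{i,j\}$ and $\zeta\in\Gamma$, and put

$$n_1=\lceil b^{2-\eta}\rceil,\qquad n_2=\lceil b^{1-\eta/8}\rceil .$$

Let $T$ be the first time at which arm $i$ has had $n_1$ pulls, or arm $j$ has had $n_1$ pulls, or the other arms together have had $n_2$ pulls. Let $Q$ be the law of the outcomes when $\theta_i=\theta_j=0$. Denote the $Q$-probabilities of the three alternatives by $q_i,q_j,q_0$. They depend on $\zeta$ and sum to one. All error terms below are uniform in the stated ranges of $\theta$.

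*(i) The third alternative is rare.* Take

$$-2/b\le\theta_j\le-1/b,\qquad -b^{-1+\eta/4}\le\theta_i\le-2/b .$$

Since $n_1(\theta_i^2+\theta_j^2)\to0$, Lemma 2.3 shows that the third alternative has $P_\theta$-probability $q_0+o(1)$.

By Kolmogorov's inequality, with probability $1-o(1)$ the first $n_1$ partial sums of arms $i$ and $j$ all lie in $[-n_2,n_2]$. The fortune then stays within $3n_2=o(b)$ of $k$ until $T$. No goal is reached, and $u'$ stays of order $1/b$. Each pull of another arm has shortfall bounded away from zero. Lemma 2.1 therefore gives $r(\theta)\ge c_\eta b^{-\eta/8}(q_0-o(1))$ for some $c_\eta>0$. Integrating,

$$\operatorname{Reg}(\tau)\ge c_\eta'\,b^{-2+\eta/8}\Big(\int_\Gamma q_0w_0-o(1)\Big).$$

By the hypothesis on $\operatorname{Reg}(\tau)$, it follows that $\int_\Gamma q_0w_0\to0$.

*(ii) The cost of the first alternative.* Now take

$$\theta_j=-y,\quad \frac\eta b\le y\le\frac1{\eta b},\qquad \theta_i=-\Delta,\quad b^{-1+\eta}\le\Delta\le b^{-\eta}.\tag{5.4}$$

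Put

$$\Lambda=\log\log b,\qquad m_0=\Big\lfloor\frac1{\Lambda\Delta^2}\Big\rfloor,\qquad m=\Big\lfloor\frac{2(1-\eta)\Lambda}{\Delta^2}\Big\rfloor,$$

so that $m_0<m<n_1$. Let $\nu$ be the number of pulls of arm $i$ up to time $T$. For any $l$, the event $\nu\le l$ involves only the first $l$ outcomes of arm $i$, the first $n_1$ outcomes of arm $j$, and the other arms.

By Lemma 2.3, replacing $\theta_j$ by zero changes the probabilities of these events by $o(1)$. Next replace $\theta_i$ by zero. Apply the first inequality of that lemma to $\{\nu\le m_0\}$, and the second, with $I=(1-\eta)\Lambda$, to $\{m_0<\nu\le m\}$. Since $Q(\nu\le m_0)\le1-q_i$,

$$P_\theta(\nu>m)\ge q_i-o(1)-(\log b)^{1-\eta^2}\,Q(m_0<\nu\le m).$$

The law $Q$ does not depend on $\Delta$. For a given value of $\nu$, the relation $m_0<\nu\le m$ confines $\Delta^2$ to the interval from $1/(\Lambda\nu)$ to $2\Lambda/\nu$. By Fubini's theorem,

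$$\int Q(m_0<\nu\le m)\,\frac{d\Delta}\Delta\le\tfrac12\log(2\Lambda^2).$$

Therefore, over the range in (5.4),

$$\int P_\theta(\nu>m)\,\frac{d\Delta}\Delta\ge\{(1-2\eta)q_i-o(1)\}\log b .\tag{5.5}$$

With probability $1-o(1)$, the first $m$ partial sums of arm $i$ and the first $n_1$ of arm $j$ lie in $[-n_2,n_2]$. If also $\nu>m$, then arm $i$ is pulled $m$ times before either goal is reached, at fortunes within $3n_2$ of $k$. By Lemma 2.1 and (2.2),

$$r(\theta)\ge\frac{2(1-\eta)\Lambda}\Delta\;2ye^{-2yb}\,\{P_\theta(\nu>m)-o(1)\}.$$

The integral of $2ye^{-2yb}$ over the range of $y$ is at least $(1-C\eta)/(2b^2)$. By (5.5), the set defined by (5.4) and $\zeta\in\Gamma$ contributes at least

$$\Big\{(1-C\eta)\int_\Gamma q_iw_0-o(1)\Big\}\Phi_2$$

to $\int rw$.

Interchanging $i$ and $j$ gives the same bound with $q_j$, on a disjoint set. By (i),

$$\int_\Gamma(q_i+q_j)w_0\ge w_{ij}(0,0)-\eta-o(1).$$

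Different pairs also give disjoint sets, and summing over them completes the proof. ∎

**PROOF OF THEOREM 3.1.** By Proposition 4.1, it is enough to prove $\operatorname{Reg}(\tau)\ge(c-o(1))\Phi$ for strategies with $\operatorname{Reg}(\tau)\le(c+1)\Phi$. By Lemma 2.2, such strategies satisfy the hypothesis of Proposition 5.1 when $a$ is finite and $b\ge a/\log a$. They satisfy that of Proposition 5.2 when $b\le a$. Lemma 2.2 also turns the conclusion of Proposition 5.1 into

$$\int_{|\theta^*|\le V/a}r^-w\,d\theta\ge(c-Ce^{-V}-o(1))\,\Phi_1 .\tag{5.6}$$

Passing to a subsequence, we may assume that one of three cases holds.

(i) The ratio $b/a$ is bounded away from zero. Then $\Phi_2=o(\Phi_1)$, and we use (5.6).

(ii) Either $a=\infty$ or $b<a/\log a$. Then $\Phi_1=o(\Phi_2)$, and we use Proposition 5.2.

(iii) We have $a/\log a\le b=o(a)$. Then the sets $|\theta^*|\le V/a$ and $\theta^*\le-\eta/b$ are eventually disjoint, and we add the two bounds.

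In each case, let $V\to\infty$ and $\eta\downarrow0$. ∎

**PROOF OF THEOREM 3.2.** Here $\Phi\sim\Phi_1\asymp N^{-2}(\log N)^2$. Since (5.6) holds for every $V$, we have $\int r^-w\ge(c-o(1))\Phi$. On the other hand,

$$\int(r^-+r^+)w\le\operatorname{Reg}(\tau)=(c+o(1))\Phi .$$

Hence $\int r^+w=o(\Phi)$.

On $\mathcal C$ we have $u'\asymp1/N$ throughout $[g,G]$, and $u$ is bounded away from zero on $[g+\varepsilon N,G]$. Also $P(\mathcal C)\asymp1/N$, by (2.1), the continuity of $w$, and $c>0$. The second assertion now follows from the definition of $r^+$.

In the first assertion, the upper bound follows from Lemma 2.1. The lower bound follows from Proposition 5.1 with the given $V$, since $r^-\le u'(g)E_\theta\sum\delta_n$. ∎

## 6. Asymptotically Optimal Strategies with One Arm Known

We end with the setting of Berry and Fristedt (1980a). One arm has known win probability $\lambda\in(0,1)$, and the other has win probability $p$ with prior $R$. Regret is measured from $E\,u(k,p\vee\lambda)$. A fair known arm is the only case in which the regret is not exponentially small.

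**THEOREM 6.1.** *Let $\lambda=1/2$, and let $R$ have a continuous density $f$ satisfying (1.1), with $f(1/2)>0$. Suppose that both goals are finite and $a/N$ has a limit in $(0,1)$. Then*

$$\operatorname{Reg}^*\sim\tfrac12f(\tfrac12)\,\frac{b\,(\log N)^2}{N^2}.$$

*It is asymptotically optimal to pull the known arm until the fortune is $g+2L$, then apply the final test to the unknown arm, and return to the known arm for good if the test rejects. The conclusions of Theorem 3.2 hold with $\mathcal C=\{p<1/2\}$.*

**PROOF.** Let $t$ be the parameter of the unknown arm. Its density at zero is $w(0)=f(\frac12)/2$. The stated strategy has

$$r\le\chi(t)\quad(t>0),\qquad r\le\frac b{N-2L}\cdot\frac{\ell(t)}N\quad(t<0).$$

Lemma 4.1(ii) and (iv) give the upper bound.

For the lower bound, we may assume $\operatorname{Reg}(\tau)\le(\log a)^3/a$. Take $t=-\Delta$ with $a^{-1+\eta}\le\Delta\le a^{-\eta}$. Inequalities (5.1) and (5.3) hold with the known arm as $j$, and with $u'(g)=1/N$ and $v(0)=b/N^2$. There is now no integration over $\theta_j$, and (5.1) gives

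$$\int P_\theta(D)\,w(-\Delta)\,\frac{d\Delta}\Delta=O(a^{-\kappa}).$$

Integrating (5.3) and letting $\eta\downarrow0$, we obtain

$$\int_{t<0}r^-w\ge(1-o(1))\,w(0)\,\frac{b\,(\log a)^2}{N^2}.$$

This proves the lower bound. The last assertion follows as in the proof of Theorem 3.2, because $u'=1/N$ on $\mathcal C$ and $P(\mathcal C)$ is a positive constant. ∎

The remaining values of $\lambda$ are elementary and need no density. Put $\rho=\lambda/(1-\lambda)$, and let $S_n$ be the sum of the first $n$ outcomes of the unknown arm.

**PROPOSITION 6.1.** (i) *If $\lambda>1/2$ and $a$ is finite, then*

$$\rho^{a}(1-U)\to\gamma(R)=\inf_\sigma E\,\rho^{-S_\sigma},$$

*where the infimum is over bounded stopping times $\sigma\ge0$.*

(ii) *If $\lambda<1/2$, $b$ is finite, and $R((\lambda,1/2))>0$, then $\rho^{-b}\operatorname{Reg}^*\to R([0,\lambda))$. This limit is attained by always pulling the unknown arm.*

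**PROOF.** (i) Pulling the unknown arm $\sigma$ times and the known arm thereafter fails with probability at most $\rho^{-a}E\rho^{-S_\sigma}$.

Conversely, let $R_n$ be the posterior after $n$ bets. The process $\rho^{g-k_n}\gamma(R_n)$ takes values in $[0,1]$. A pull of the known arm preserves its expectation. By the definition of $\gamma$, a pull of the unknown arm cannot lower it. Hence $\rho^{-a}\gamma(R)\le1-U+\rho^{-N}$.

(ii) Always pulling the unknown arm has regret at most $R([0,\lambda))\rho^b$.

Conversely, consider strategies with regret at most $\rho^b$, and fix $n$. Choose a compact set $J\subset(\lambda,1/2)$ with $R(J)>0$. Suppose a strategy can pull the known arm among its first $n$ bets. Lemma 2.1 and (2.2), applied on $J$, show that its regret is at least $c_n\rho_1^{\,b}$ for some $c_n>0$ and $\rho_1>\rho$. For large $b$ this is impossible, so the first $n$ bets are all on the unknown arm.

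Given $p<\lambda$, the probability of success is then at most

$$E_p\,\rho^{\,b-S_n}=\rho^b\{p/\rho+(1-p)\rho\}^n .$$

The quantity in braces is less than one, and $u(k,\lambda)\sim\rho^b$. Integrate over $p<\lambda$ and let $n\to\infty$. ∎

## References

Berry, D. A. and B. Fristedt (1980a). Two-armed bandits with a goal; I: One arm known. *Advances in Applied Probability* **12** 775–798.

Berry, D. A. and B. Fristedt (1980b). Two-armed bandits with a goal; II: Dependent arms. *Advances in Applied Probability* **12** 958–971.

Bubeck, S., V. Perchet, and P. Rigollet (2013). Bounded regret in stochastic multi-armed bandits. *Proceedings of the 26th Conference on Learning Theory.* arXiv:1302.1611.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* **35** 36–72.

Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* **15** 1091–1114.

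Lai, T. L. and H. Robbins (1984). Optimal sequential sampling from two populations. *Proceedings of the National Academy of Sciences U.S.A.* **81** 1284–1286.

Lai, T. L. and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* **6** 4–22.

Perotto, F. S., M. Bourgais, B. C. Silva, and L. Vercouter (2019). Open problem: Risk of ruin in multiarmed bandits. *Proceedings of the 32nd Conference on Learning Theory.*

Riou, C., J. Honda, and M. Sugiyama (2024). The survival bandit problem. *Transactions on Machine Learning Research.* arXiv:2206.03019.

Robbins, H. (1952). Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society* **58** 527–535.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* **41** 1397–1409.
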